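# A Sharp Worst-Case Burn-in Threshold for Splitting Discrete Random Variables with Recycled Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting with non-strict inequalities estimates $p=\mathrm P[S(\mathbf U)>q]$ when the score $S(\mathbf U)$ has atoms. If the score takes $m$ values up to $q$ and conditional sampling is exact, the relative error is bounded in terms of $m$ and of the number $N$ of random walks, however large the jumps are. In practice, a conditional sample is obtained by applying $b$ steps of a Markov kernel to a point chosen uniformly among all earlier samples that reach the current level.

We determine how much of the guarantee survives, in probability and in the worst case over kernels with spectral gap at least $1-\lambda$. For reversible kernels the critical burn-in is $1/h$, where $h=2\sqrt{1-\lambda^2}\,\operatorname{artanh}\sqrt{1-\lambda^2}$. For small gaps this is about a quarter of the relaxation time. If $bh>1$, an $N$ polynomial in $m$ suffices for all jump sizes. We find the exact exponent of the uniform rate of convergence in $N$, which is below $1/2$ unless $\lambda^b\le 1/2$. If $bh<1$, then for each $\nu<1-bh$ there are problems with jumps of a fixed size on which every $N\le p^{-\nu}$ fails, while each $\nu>1-bh$ suffices up to a factor polynomial in $m$. Without reversibility the same statements hold with $h=-2\log\lambda$.

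**AMS Subject Classification.** 65C05, 60J22, 60J80.

**Keywords.** Rare Event Simulation, Multilevel Splitting, Burn-in, Spectral Gap, Pólya Urn, Branching Process.

## Introduction

Reliability analysis and approximate counting both lead to very small probabilities $p=\mathrm P[X>q]$, where $X=S(\mathbf U)$ is the score of a random input with known law $\mu$. Multilevel Splitting [3, 10] reaches the rare event through a sequence of levels and multiplies estimates of the conditional probabilities. In counting problems $X$ is discrete, so the estimator has to account for ties [5, 19, 20].

Suppose that on $\{X\le q\}$ the score takes $m$ values $d_1<\dots<d_m$, each with positive probability, and that $p>0$. Then
$$p=\prod_{j=1}^m\Delta_j,\qquad \Delta_j=\frac{\mathrm P[X>d_j]}{\mathrm P[X\ge d_j]}.$$
Walter [20] runs $N$ random walks, each state being drawn conditionally on being at least as large as the previous one. From the numbers of ties he builds an unbiased estimator $\widehat p$. For $N\ge3$ he proves [20, Eq. (15)] that
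$$\frac{\operatorname{var}[\widehat p]}{p^2}\le\Big(\frac{N-1}{N-2}\Big)^m-1. \tag{1}$$
Hence $N$ of order $m$ is enough, however small the $\Delta_j$ are. A related scheme with a fixed number of successes is studied in [1].

Eq. (1) assumes exact conditional sampling. The implementation used in [20, Section 2.2] for the satisfiability problem works differently. It stores every generated point that reaches the current level, including the failed attempts to exceed it. A new sample is produced by moving one of these points, chosen at random, with a Markov kernel. The experiments in [20] agree with Eq. (1), but the implementation is not analysed there. The difficulty is that the pool grows exponentially faster than its lines of descent, so each sample has undergone few Markov steps.

Existing results on Markov moves do not determine how many steps are needed here. The central limit theorem of Cérou and Guyader [6] concerns a fixed problem as $N\to\infty$. Eberle and Marinelli [8] and Schweizer [18] obtain non-asymptotic bounds for Sequential Monte Carlo from the stability of Feynman–Kac propagators. The bounds in [18] require hyperboundedness and a bound on the density ratios, which here are the $1/\Delta_j$. Marion, Mathews and Schmidler [15] and Le Fay, Chopin and Vihola [14] assume bounded $\chi^2$ divergences between consecutive targets, which here are $1/\Delta_j-1$. Their chain lengths grow with the number of levels or with the accuracy. Finally, on a single level the pool is a Pólya urn. For a fixed urn, the fluctuations change nature when the second eigenvalue crosses $1/2$ [2, 11, 12]. These limit theorems do not address sets whose probability tends to zero.

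We solve the problem in the worst case over kernels with spectral gap at least $1-\lambda$, applied $b$ times per sample. Let $h$ be the constant given in the abstract, and measure the error by $|\log(\widehat p/p)|$, in probability.

1. If $bh>1$, the error is $O(m^7N^{-\alpha})$ uniformly in the jump sizes, for every $\alpha$ below an explicit $\alpha_*\in(0,1/2]$. This fails for every $\alpha>\alpha_*$. One has $\alpha_*=1/2$ exactly when $\lambda^b\le1/2$.
2. If $bh<1$ and $0<\nu<1-bh$, there are problems with all $\Delta_j$ equal to a constant on which every $N\le p^{-\nu}$ underestimates $p$ by a power of $p$. Thus $N$ must be exponential in $m$. For any $\nu>1-bh$, a polynomial in $m$ times $p^{-\nu}$ is enough.
3. For no $b$ and no $\lambda\in(0,1)$ can $m$ be replaced by $\log(1/p)$ in the first statement.

With one step per sample, the threshold is $\lambda\approx0.7617$ for reversible kernels and $\lambda=e^{-1/2}$ for general kernels. Both differ from the classical urn threshold $1/2$. We make no claim that the power of $m$ is optimal.

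Section 1 describes the algorithm and gives the upper bound. Section 2 presents the examples that give the lower bounds. Proofs are gathered in the Appendix.

## 1. Splitting with recycled samples

### 1.1. The non-strict random walk and its implementation

Set $A_j=\{S\ge d_j\}$ for $j\le m$, $A_{m+1}=\{S>q\}$ and $\pi_j=\mu(\cdot\mid A_j)$. Then $\pi_1=\mu$ and $\Delta_j=\pi_j(A_{j+1})$. We write $\ell_j=-\log\Delta_j$ and $L=\sum_j\ell_j=-\log p$.

For each $j\le m$, let $Q_j$ be a Markov kernel on $A_j$ that leaves $\pi_j$ invariant. The integer $b\ge1$ is the *burn-in*, and $K_j=Q_j^b$. Algorithm 1 is the implementation of [20, Section 2.2] with a single batch of $N\ge2$ walks, moved one at a time from uniformly chosen starting points. Points are counted with multiplicity.

> **Algorithm 1** (Non-strict splitting with a recycled pool)
>
> 1. Fill the pool with $N$ independent draws from $\mu$.
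> 2. For $j=1,\dots,m$:
>    - While fewer than $N$ points of the pool lie in $A_{j+1}$, choose $u$ uniformly in the pool and add to the pool a draw from $K_j(u,\cdot)$.
>    - Let $n_j$ be the size of the pool, and set $\widehat\Delta_j=(N-1)/(n_j-1)$.
>    - Remove the points outside $A_{j+1}$.
> 3. Return $\widehat p=\prod_j\widehat\Delta_j$.

The number of states with score $d_j$ is $n_j-N$, so $\widehat p$ is the estimator of [20, Proposition 1.11]. We set $\widehat p=0$ if the algorithm does not stop.

**Definition 1.1** (Classes of problems). Let $\lambda\in(0,1)$. A problem $(\mu,S,q,(Q_j)_j)$ as above belongs to the *general class* if, for all $j$ and all bounded measurable $g$,
$$\pi_j(g\,Q_jg)\le\lambda\,\pi_j(g^2)+(1-\lambda)\,\pi_j(g)^2. \tag{2}$$
It belongs to the *reversible class* if, in addition, each $Q_j$ is reversible with respect to $\pi_j$.

Eq. (2) is the Poincaré inequality with gap $1-\lambda$, and it is what we mean by a spectral gap. Exact sampling, $Q_j(u,\cdot)=\pi_j$, belongs to both classes. The general class allows non-reversible kernels such as systematic Gibbs samplers.

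### 1.2. The associated branching process

We embed the pool in continuous time, following Athreya and Karlin [2]. We also let the duration of each level be a free parameter.

**Definition 1.2** (Population with prescribed durations). Let $j\le m$ and $\mathbf t=(t_1,\dots,t_j)\in[0,\infty)^j$. Start from $N$ independent *roots* with law $\mu$. Stage $i$ lasts for a time $t_i$. During this stage an individual at $u$ stays in place and gives birth at rate one to children with law $K_i(u,\cdot)$. At the end of the stage the individuals outside $A_{i+1}$ are removed. We denote by $Z_j(\mathbf t)$ the number of individuals left after stage $j$.

All values of $\mathbf t$ are realised on one probability space. For each individual and each stage, the Poisson clock and the positions of the children are drawn once and for all. The clock starts at the birth of the individual, or at the start of the stage if it was born earlier.

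Consider an individual $v$ that is counted in $Z_j(\mathbf t)$ for some $\mathbf t$. Let $\sigma_i(v)$ be the time, within stage $i$, of the last birth of that stage on its line of descent, with $\sigma_i(v)=0$ if there is none. Then
$$Z_j(\mathbf t)=\#\{v:\ \sigma_i(v)\le t_i\text{ for all }i\le j\}. \tag{3}$$
In particular $Z_j$ is non-decreasing in each coordinate.

Within stage $i$, the family of an individual at $u$ has mean measure $e^{tK_i}(u,\cdot)$ after a time $t$. Put
$$x_i=x_i(\mathbf t)=\sum_{k\le i}(t_k-\ell_k),\qquad w_{i,t}=e^{x_{i-1}+t}.$$
By invariance, the population at time $t$ of stage $i$ has mean measure $Nw_{i,t}\,\pi_i$, and $\mathrm E[Z_j(\mathbf t)]=Ne^{x_j}$. Define $f_{j+1,0}=1$ and, backwards in $i$,
$$f_{i,t}=e^{(t_i-t)(K_i-I)}\big(\Delta_i^{-1}\mathbb 1_{A_{i+1}}f_{i+1,0}\big),\qquad 0\le t\le t_i. \tag{4}$$
These functions are bounded and non-negative, and $\pi_i(f_{i,t})=1$. An individual at $u$ at time $t$ of stage $i$, together with its future descendants, contributes on average $e^{x_j}f_{i,t}(u)/w_{i,t}$ to $Z_j(\mathbf t)$.

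**Lemma 1.3** (Embedding). *Define successively $\tau_j=\inf\{t\ge0: Z_j(\tau_1,\dots,\tau_{j-1},t)\ge N\}$. With these durations, the successive populations are distributed as the pools of Algorithm 1, and $Z_j(\tau_1,\dots,\tau_j)=N$ whenever $\tau_1,\dots,\tau_j$ are finite. Let $\mathcal G$ be generated by the successive pools, and put $\tau=\sum_j\tau_j$ and $\zeta=\sum_j|\tau_j+\log\widehat\Delta_j|$. On the event that the algorithm stops,*
$$\mathrm E[e^{\tau}\mid\mathcal G]=\frac1{\widehat p},\qquad -\log\widehat p\le2\,\mathrm E[\tau\mid\mathcal G],\qquad \mathrm E[\zeta^2\mid\mathcal G]\le\frac{4m^2}N. \tag{5}$$

### 1.3. Error of the probability estimator

Let $a>0$ be given by $\cosh a=1/\lambda$. To each class we attach a function $\phi$ and the constant $h=\phi'(1)$:

| Class | $\phi(s)$ | $h$ |
|---|---|---|
| reversible | $\cosh((2s-1)a)/\cosh a$ | $2a\tanh a=2\sqrt{1-\lambda^2}\operatorname{artanh}\sqrt{1-\lambda^2}$ |
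| general | $\lambda^{2-2s}$ | $-2\log\lambda$ |

Unless a class is specified, each statement below holds for either class, with its own $\phi$ and $h$. In both cases $\phi(1)=1$ and $\phi(1/2)=\lambda$. Define
$$\Lambda(r)=r\,\phi(1/r)^b-1,\qquad r_*=\max\{r\in[1,2]:\Lambda(r)\le0\},\qquad\alpha_*=1-\frac1{r_*}. \tag{6}$$
The function $\Lambda$ is strictly convex, since $\Lambda''(r)=r^{-3}(\phi^b)''(1/r)>0$. Moreover
$$\Lambda(1)=0,\qquad\Lambda'(1)=1-bh,\qquad\Lambda(2)=2\lambda^b-1.$$
Hence $\Lambda<0$ on $(1,r_*)$ and $\Lambda>0$ on $(r_*,2]$. Also, $\alpha_*>0$ if and only if $bh>1$, and $\alpha_*=1/2$ if and only if $\lambda^b\le1/2$.

The spectral gap enters the upper bound only through the next inequality.

**Lemma 1.4** (From the spectral gap to $L^r$). *Let $r\in(1,2]$. There is $c=c(\lambda,b,r)$ such that, for every problem in the class, every $j$ and every bounded $f\ge0$,*
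$$\pi_j(f^{r-1}K_jf)\le\phi(1/r)^b\,\pi_j(f^r)+c\,\pi_j(f)^r. \tag{7}$$

The two values of $h$ are known in another setting. They are the lower bounds, in terms of the spectral radius, for the entropy of a symmetric random walk on a group due to Gouëzel, Mathéus and Maucourant [9, Theorem 1.2] and to Avez (see [9]). For reversible kernels and $b=1$, our proof adapts the symmetrisation and convexity argument of [9]. The passage to $b>1$ is an analogue, for positive operators on $L^r$, of Berger's power inequality for the numerical radius (see [16]).

We write $z^+=\max(z,0)$.

**Proposition 1.5** (Prescribed durations). *Let $r\in(1,2]$ with $\Lambda(r)\ne0$. There is $C=C(\lambda,b,r)$ such that, for every problem in the class, all $N\ge1$, all $j\le m$ and all $\mathbf t$ with $\sum_{i\le j}|t_i-\ell_i|\le1$,*
$$\mathrm E\left[\Big|\frac{Z_j(\mathbf t)}{\mathrm E[Z_j(\mathbf t)]}-1\Big|^r\right]\le C\,m\,N^{1-r}\,p^{-\Lambda(r)^+}.$$

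The idea of controlling particle errors through norms of the functions in Eq. (4) comes from [8, 18]. Here the exponents $r<2$ are essential, and no bound on the $1/\Delta_j$ is needed. The conditions $\Lambda'(1)<0$ and $\Lambda(r)<0$ have the same form as the criteria for non-degeneracy and $L^r$ boundedness of cascade and branching random walk martingales [4, 13].

The durations $\tau_j$ depend on the population itself. Eq. (3) allows us to make Proposition 1.5 uniform in $\mathbf t$ near $(\ell_1,\dots,\ell_j)$, at a price polynomial in $m$.

**Theorem 1.6.** *Let $r\in(1,2]$ with $\Lambda(r)\ne0$. There is $C=C(\lambda,b,r)$ with the following property. For every problem in the class, all $N\ge2$ and all $\varepsilon\in(0,1]$, outside an event of probability at most*
$$C\,m^{4+3r}\,\varepsilon^{-r}\,N^{1-r}\,p^{-\Lambda(r)^+}, \tag{8}$$
*Algorithm 1 stops after at most $3N\sum_j\Delta_j^{-1}$ draws from the kernels $K_j$, and $|\log(\widehat p/p)|\le\varepsilon$.*

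**Corollary 1.7.** *For every problem in the class and every $\varepsilon\in(0,1]$, one has $|\log(\widehat p/p)|\le\varepsilon$ with probability at least $0.9$ in each of the following cases:*

1. *$bh>1$, $0<\alpha<\alpha_*$ and $N\ge C\,(m^7/\varepsilon)^{1/\alpha}$, where $C=C(\lambda,b,\alpha)$;*
2. *$bh\le1$, $\nu>1-bh$ and $N\ge C\,(m/\varepsilon)^{C}p^{-\nu}$, where $C=C(\lambda,b,\nu)$.*

For the first case, take $r=1/(1-\alpha)$ in Eq. (8). For the second, take $r$ close to $1$ and use $\Lambda(r)/(r-1)\to1-bh$.

**Remark 1.8.** The bound in probability cannot be replaced by a mean square bound that is uniform in the jump sizes. Take $m=1$ and $Q_1(u,\cdot)=\lambda\delta_u+(1-\lambda)\mu$, which belongs to both classes. With probability at least $p\,(\lambda^b/(2N))^N$, the first root lies in $A_2$ and every draw copies it. Then $n_1\le2N-1$ and $\widehat p\ge1/2$. So $\mathrm E[(\widehat p/p)^2]\to\infty$ as $p\to0$, for all fixed $\lambda$, $b$ and $N$.

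## 2. Examples

### 2.1. A rounded geometric random variable

*Problem setting.* Let $\mu(u)=(1-\rho)\rho^u$ on $\{0,1,2,\dots\}$. For integers $k,m\ge1$, let $S(u)=\lfloor u/k\rfloor$ and $q=m-1$. Then $\pi_j$ is the translate of $\mu$ by $(j-1)k$, all the $\Delta_j$ equal $\rho^k$, and $p=\rho^{km}$.

*Conditional sampling.* We take for $Q_j$ the translate by $(j-1)k$ of the following kernel $Q$.

- In the reversible class, $\rho=e^{-2a}$. The chain moves from $u$ to $u+1$ with probability $\rho/(1+\rho)$, and to $(u-1)^+$ otherwise.
- In the general class, $\rho=\lambda^2$. The chain moves from $u$ to $u+1$ with probability $\rho$, and to $0$ otherwise.

Algorithm 1 stops almost surely on these problems. Indeed, in an endless stage each individual at $u$ would have infinitely many children at $u+b$.

**Lemma 2.1.** *These problems belong to their respective classes. Let $\mathbf t\in[0,\infty)^m$ have sum $T$, and let $Y$ have density $f_{1,0}$ with respect to $\mu$. Then $Y$ stochastically dominates $km+\Sigma_T$, where $\Sigma_T$ is a random variable satisfying*
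$$\mathrm E\big[\rho^{(s-1)\Sigma_T}\big]=\exp\big(T(\phi(s)^b-1)\big),\qquad s\in\mathbb R. \tag{9}$$

*Lower bounds.* The lemma suggests where the threshold comes from. Call $-\log\rho^u$ the height of $u$, and follow a typical point of the rare event back to its root. It starts at height about $L$ and makes about $bL$ steps, each of which lowers it by $h$ on average. The root must therefore have height about $(1-bh)L$, whereas the highest of $N$ roots has height about $\log N$. This is the mechanism behind the sample size needed for importance sampling [7]. The next theorem makes it rigorous for the random durations of the algorithm.

**Theorem 2.2** (Below the critical burn-in). *Assume $bh<1$ and let $0<\nu<1-bh$. Then*
$$\kappa(\nu)=\sup_{s>1}\frac{s-\nu(s-1)}{\phi(s)^b}>1.$$
*For every $\kappa\in(1,\kappa(\nu))$ there are $c>0$ and $k_0$ such that, on the problems above with any $k\ge k_0$ and $m\ge1$,*
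$$\mathrm P[\widehat p\ge p^\kappa]\le3p^c\qquad\text{for all }2\le N\le p^{-\nu}.$$

Fix $k=k_0$ and let $m$ grow. With exact sampling, Eq. (1) gives a fixed relative accuracy with $N=O(m)$ and $O(m^2)$ draws on average. With the recycled pool, $N$ must be exponential in $m$. For smaller $N$, even $\log p$ is overestimated in absolute value by a factor of at least $\kappa$. For fixed $b$ and $\nu$, $\kappa(\nu)\to\infty$ as $\lambda\to1$.

Theorem 2.2 shows that the exponent $1-bh$ in Corollary 1.7 is optimal. The exponent $\alpha_*$ is optimal too.

**Theorem 2.3** (Rate of convergence). *Let $b\ge1$ and $\alpha>\alpha_*$. There is a sequence of problems in the class, indexed by $N$ and all with $m=1$, along which*
$$\mathrm P\big[|\log(\widehat p/p)|\le N^{-\alpha}\big]\xrightarrow[N\to\infty]{}0.$$
*If $\lambda^b>1/2$, the problems above with a suitable $k=k_N$ have this property.*

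As an illustration, take $\lambda=0.99$. In the reversible class $1/h\approx24.96$. A burn-in of $24$ can therefore require $N$ exponential in $m$, while with a burn-in of $25$ a polynomial always suffices. In the general class the change occurs between $49$ and $50$. In both classes the exponent $\alpha_*$ first equals $1/2$ at $b=69$.

### 2.2. A random variable with many small jumps

With exact sampling, small jumps are harmless: the pure Poisson estimator of [20] has relative variance $p^{-1/N}-1$ whatever $m$ is. One might therefore hope to replace $m$ by $\log(1/p)$ in Corollary 1.7, at least for a long burn-in. A spectral gap alone does not allow this.

**Proposition 2.4.** *For all $\lambda\in(0,1)$, $b\ge1$, $N\ge2$ and $p\in(0,1)$, there is a problem in the reversible class with $\mathrm P[X>q]=p$ on which*
$$\mathrm P\big[\widehat p\ge(eN)^{-8}\big]\ge1/2.$$

In this example $m$ is very large and depends on $N$. The construction uses the fact that, with non-strict inequalities, a point lying exactly on the current level can serve as a starting point. The pool always contains such a point while the algorithm runs, even though the level has almost no mass under $\pi_j$.

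## 3. Conclusion

Under exact sampling, the accuracy of non-strict splitting is controlled by the number of jumps alone. With a recycled pool and kernels of spectral gap $1-\lambda$, this remains true in probability when $bh>1$, and it fails in the worst case when $bh<1$. The worst-case exponents are $\alpha_*$ for the rate in the first regime and $1-bh$ for the population size in the second. As $\lambda\to1$, the critical burn-in is asymptotically $1/4$ of the relaxation time $1/(1-\lambda)$ for reversible kernels, and $1/2$ of it for general kernels. Recovering the Monte Carlo exponent $1/2$ takes $\log2$ relaxation times in both classes.

These are worst-case statements. A particular sampler, such as the Gibbs sampler on a given satisfiability instance, may do better. We have not determined the best power of $m$, nor the exact behaviour at $bh=1$. At that point, $N$ of order $p^{-\nu}$ suffices for fixed $m$ and every $\nu>0$, but no polynomial rate in $N$ holds uniformly. Scores with a continuous part are not covered, and Proposition 2.4 suggests that they call for assumptions beyond a spectral gap.

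## Appendix

**Proof of Lemma 1.3.** Given the population at the start of a stage, the clocks and children of that stage are independent of the past. When there are $n$ individuals, the next birth occurs after an exponential time of rate $n$. The parent is uniform and independent of this time. A stage starts with $N$ individuals and births occur one at a time, so it ends with exactly $N$ individuals in $A_{j+1}$. This is Algorithm 1. Moreover,
$$\tau_j=\sum_{n=N}^{n_j-1}\frac{E_{j,n}}n,\qquad-\log\widehat\Delta_j=\sum_{n=N}^{n_j-1}\log\frac n{n-1},$$
where, given $\mathcal G$, the $E_{j,n}$ are independent standard exponential variables. In particular $\tau_j$ is finite exactly when $n_j$ is, almost surely.

The first relation in Eq. (5) follows from $\mathrm E[e^{E_{j,n}/n}]=n/(n-1)$. The second follows from $\log\frac n{n-1}\le\frac1{n-1}\le\frac2n$.

For the third, the conditional variance of $\tau_j$ is at most $\sum_{n\ge N}n^{-2}\le1/(N-1)$. Since $\frac1n\le\log\frac n{n-1}\le\frac1{n-1}$, its conditional mean is within $1/(N-1)$ of $-\log\widehat\Delta_j$. Thus
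$$\mathrm E[(\tau_j+\log\widehat\Delta_j)^2\mid\mathcal G]\le\frac N{(N-1)^2}\le\frac4N,$$
and Minkowski's inequality gives the result. ∎

**Proof of Lemma 1.4.** We drop the index $j$ and put $s=1/r\in[1/2,1)$.

*One step.* Let $(U,V)$ have law $\pi(du)Q(u,dv)$, and put $x=f(U)^r$ and $y=f(V)^r$. Then $\pi(f^{r-1}Qf)=\mathrm E[x^{1-s}y^s]$ and $\mathrm E[x]=\mathrm E[y]=\pi(f^r)$. Eq. (2) for $g=f^{r/2}$ and Jensen's inequality give
$$\mathrm E[\sqrt{xy}]\le\lambda\,\pi(f^r)+\pi(f)^r. \tag{10}$$

In the general class, the weighted arithmetic–geometric mean inequality gives
$$x^{1-s}y^s=\lambda^{2-2s}\Big(\frac{\sqrt{xy}}\lambda\Big)^{2-2s}y^{2s-1}\le\phi(s)\Big((2-2s)\frac{\sqrt{xy}}\lambda+(2s-1)y\Big).$$
Taking expectations and using Eq. (10) proves Eq. (7) for $b=1$.

In the reversible class, let $\theta=2s-1\in[0,1)$. For $z\ge0$, $\cosh(\theta z)$ is a concave function of $\cosh z$. Indeed, its derivative with respect to $\cosh z$ is $\theta\sinh(\theta z)/\sinh z$, which is non-increasing because $z\coth z$ is increasing. The tangent at $z=a$ gives $\cosh(\theta z)\le c_1\cosh z+c_2$, where
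$$c_1=\frac{\theta\sinh(\theta a)}{\sinh a},\qquad c_2=\cosh(\theta a)-c_1\cosh a.$$
Here $c_2\ge0$ because $\theta\tanh(\theta a)\le\tanh a$, and $c_1+c_2\lambda=\phi(s)$. Take $z=\frac12|\log(x/y)|$ and multiply by $\sqrt{xy}$:
$$\frac{x^{1-s}y^s+x^sy^{1-s}}2\le c_1\frac{x+y}2+c_2\sqrt{xy}.$$
This extends to $xy=0$ by continuity. By reversibility, the left side has mean $\mathrm E[x^{1-s}y^s]$. Eq. (10) again proves Eq. (7) for $b=1$.

*Several steps.* Let $c_0$ be the constant obtained for $b=1$, and write $\varphi=\phi(s)$. For $0\le k<b$ put $g_k=\varphi^{-k}Q^kf$, and let $g=(\sum_kg_k^r)^{1/r}$. By Hölder's inequality,
$$\sum_{k=1}^{b-1}g_k(u)^{r-1}g_{k-1}(v)+g_0(u)^{r-1}g_{b-1}(v)\le g(u)^{r-1}g(v).$$
Integrate against $\pi(du)Q(u,dv)$, use $Qg_{k-1}=\varphi g_k$, and apply the one-step bound to $g$:
$$\varphi\sum_{k=1}^{b-1}\pi(g_k^r)+\varphi^{1-b}\pi(f^{r-1}Q^bf)\le\varphi\sum_{k=0}^{b-1}\pi(g_k^r)+c_0\,\pi(g)^r.$$
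The terms with $k\ge1$ cancel. Since $\pi(g)\le\sum_k\pi(g_k)=\pi(f)\sum_k\varphi^{-k}$, Eq. (7) follows. ∎

**Proof of Proposition 1.5.** Reveal the roots one by one, and then the stages in continuous time. Let $M$ be the martingale of conditional expectations of $Z_j(\mathbf t)/\mathrm E[Z_j(\mathbf t)]$. It starts from $1$, and a root at $u$ makes it jump by $(f_{1,0}(u)-1)/N$. At time $t$ of stage $i$,
$$M=\frac1{Nw_{i,t}}\sum_vf_{i,t}(u_v),$$
where the sum runs over the current individuals and $u_v$ is the position of $v$.

Since $w_{i+1,0}=\Delta_iw_{i,t_i}$, Eq. (4) shows that removals do not change $M$. A birth at $u$ makes it jump by $f_{i,t}(u)/(Nw_{i,t})$, and births have mean measure $Nw_{i,t}\,\pi_i(du)\,dt$.

The paths of $M$ have finite variation, so its quadratic variation is the sum of its squared jumps. By the Burkholder–Davis–Gundy inequality and $r/2\le1$, the moment to be bounded is at most $C_r\,\mathrm E[\sum|\text{jumps}|^r]$. As $\mu(|f_{1,0}-1|^r)\le2\mu(f_{1,0}^r)$, this is at most
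$$C_rN^{1-r}\Big(2y_{1,0}+\sum_{i\le j}\int_0^{t_i}y_{i,t}\,dt\Big),\qquad y_{i,t}=w_{i,t}^{1-r}\,\pi_i(f_{i,t}^r). \tag{11}$$

By Eq. (4), $y_{i,t_i}=y_{i+1,0}$ for $i<j$. Putting the stages end to end therefore gives a continuous function $y$ on $[0,T]$, where $T=\sum_it_i\le L+1$ and $y(T)=e^{(1-r)x_j}\le e$. Within stage $i$, Lemma 1.4 and $\pi_i(f)=1$ give
$$-y'=(r-1)y+r\,w^{1-r}\,\pi_i\big(f^{r-1}(K_i-I)f\big)\le\Lambda(r)\,y+rc\,w^{1-r}.$$
Hence
$$y(t)\le\int_{[t,T]}e^{\Lambda(r)(t'-t)}\,\omega(dt'),\qquad\omega=y(T)\,\delta_T+rc\,w^{1-r}\,dt'.$$
Since $|x_{i-1}|\le1$, the integral of $w^{1-r}$ over one stage is at most $e/(r-1)$. So $\omega$ has mass at most $Cm$. By Fubini's theorem,
$$y(0)+\int_0^Ty(t)\,dt\le Cm\Big(1+\frac1{|\Lambda(r)|}\Big)e^{\Lambda(r)^+T}.$$
Inserting this into Eq. (11) completes the proof. ∎

**Proof of Theorem 1.6.** Put
$$\delta=\frac\varepsilon{16m^2},\qquad\eta=\frac\delta{48m},\qquad t_i^-=(\ell_i-\delta)^+,\qquad t_i^+=\ell_i+\delta,$$
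and let $B_j=\prod_{i\le j}[t_i^-,t_i^+]$. Proposition 1.5 applies at every point of $B_j$.

*A uniform estimate.* We first show that, outside an event whose probability has the form of Eq. (8),
$$\Big|\log\frac{Z_j(\mathbf t)}N-x_j(\mathbf t)\Big|<\frac\delta2\qquad\text{for all }j\le m\text{ and all }\mathbf t\in B_j. \tag{12}$$

Fix $j$. Let $G(\mathbf t)=Z_j(\mathbf t)/\mathrm E[Z_j(\mathbf t^+)]$ and $\xi=G-\mathrm E[G]$. With $z_i=t_i^+-t_i$ and $z=\sum_iz_i\le2m\delta$, we have $\mathrm E[G(\mathbf t)]=e^{-z}\in[7/8,1]$.

Write $\mathbf t^{(i)}$ for the point $\mathbf t^+$ with its $i$th coordinate replaced by $t_i$. For a function $F$ on $B_j$, define
$$\mathcal LF(\mathbf t)=\sum_{i\le j}F(\mathbf t^{(i)})-(j-1)F(\mathbf t^+),$$
and let $R=G-\mathcal LG$. Consider an individual counted in $Z_j(\mathbf t^+)$, and let $n$ be the number of indices $i$ with $\sigma_i>t_i$. By Eq. (3), its contribution to $\mathrm E[Z_j(\mathbf t^+)]\,R(\mathbf t)$ is
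$$\mathbb 1_{n=0}-(j-n)+(j-1)=(n-1)^+.$$
Therefore $0\le R(\mathbf t)\le R(\mathbf t^-)$. Furthermore,
$$0\le\mathrm E[R(\mathbf t)]=e^{-z}-1+\sum_i(1-e^{-z_i})\le e^{-z}-1+z\le\frac{z^2}2\le\frac\delta8.$$

Take as test points $\mathbf t^-$ and $96m+1$ equally spaced points, endpoints included, on each of the $j$ edges of $B_j$ that meet at $\mathbf t^+$. The spacing is at most $\eta$. Suppose that $|\xi|\le\eta$ at all test points.

Along an edge, $G$ is monotone and $\mathrm E[G]$ is $1$-Lipschitz. So $|\xi|\le2\eta$ on the whole edge, and $|\mathcal L\xi|\le(3m-1)\eta$ on $B_j$. The identity $R-\mathrm E[R]=\xi-\mathcal L\xi$ at $\mathbf t^-$ gives $R(\mathbf t^-)\le\delta/8+3m\eta$. Thus $R(\mathbf t)$ and $\mathrm E[R(\mathbf t)]$ both lie in $[0,\delta/8+3m\eta]$ for every $\mathbf t\in B_j$. The same identity at $\mathbf t$ now gives
$$|\xi(\mathbf t)|\le\delta/8+6m\eta=\delta/4.$$
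Hence $|G/\mathrm E[G]-1|\le2\delta/7$ on $B_j$, which implies the inequality in Eq. (12).

There are at most $98m^3$ test points over all $j$. By Markov's inequality and Proposition 1.5, each has $|\xi|>\eta$ with probability at most $C\eta^{-r}mN^{1-r}p^{-\Lambda(r)^+}$. Since $\eta^{-1}=768m^3/\varepsilon$, the union bound has the form of Eq. (8).

*The random durations.* Assume Eq. (12). We show by induction on $j$ that $(\tau_1,\dots,\tau_j)\in B_j$ and $|x_j(\tau_1,\dots,\tau_j)|<\delta/2$, starting from $x_0=0$.

If this holds for $j-1$, Eq. (12) gives $Z_j(\tau_1,\dots,\tau_{j-1},\ell_j+\delta)>N$. When $\ell_j\ge\delta$, it also gives $Z_j(\tau_1,\dots,\tau_{j-1},\ell_j-\delta)<N$. Hence $\tau_j\in[t_j^-,t_j^+]$. Since $Z_j(\tau_1,\dots,\tau_j)=N$, Eq. (12) at this point gives $|x_j|<\delta/2$.

So the algorithm stops, $|\tau-L|<\delta/2$, and $|\tau_j-\ell_j|\le\delta$ for all $j$.

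*The estimator.* By Eq. (5), the probability that the algorithm stops with $\zeta>\varepsilon/2$ is at most $(4m/\varepsilon)^rN^{-r/2}$. This is absorbed in Eq. (8), because $r/2\ge r-1$. When $\zeta\le\varepsilon/2$ and Eq. (12) holds, we get $|\log(\widehat p/p)|\le\varepsilon$ and $|\log(\widehat\Delta_j/\Delta_j)|\le\varepsilon$ for every $j$. The number of draws at level $j$ is then $n_j-N\le(N-1)/\widehat\Delta_j\le3N/\Delta_j$. ∎

**Proof of Lemma 2.1.** The first kernel satisfies detailed balance for $\mu$. The second leaves $\mu$ invariant, because $\mu(0)=1-\rho$ and $\mu(u+1)=\rho\mu(u)$.

Eq. (2) is unchanged when a constant is added to $g$, so we may assume $g(0)=0$. We have $\lambda=2\sqrt\rho/(1+\rho)$ for the first kernel and $\lambda=\sqrt\rho$ for the second. In both cases,
$$\mu(g\,Qg)=\lambda\sum_u\sqrt{\mu(u)\mu(u+1)}\,g(u)g(u+1)\le\lambda\,\mu(g^2)$$
by the Cauchy–Schwarz inequality. This proves Eq. (2).

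Let $Q^*$ be the time reversal of $Q$. From $u\ge1$ it moves to $u+\chi$, where the step $\chi$ is as follows. For the first kernel, $\chi=1$ with probability $\rho/(1+\rho)$ and $\chi=-1$ otherwise. For the second, $\chi=-1$. From $u=0$, the move stochastically dominates $\chi$. In both cases a direct computation gives $\mathrm E[\rho^{(s-1)\chi}]=\phi(s)$.

Applying $Q_i$ to a density with respect to $\pi_i$ amounts to moving the corresponding law by $Q_i^*$. Also, $f_{i,t_i}\pi_i=f_{i+1,0}\pi_{i+1}$. By Eq. (4), $Y$ is therefore obtained as follows: start from $\pi_{m+1}$ and, for $i=m,\dots,1$, apply $(Q_i^*)^b$ a Poisson number of times with mean $t_i$. The starting point is at least $km$. So $Y$ dominates $km+\Sigma_T$, where $\Sigma_T$ is the sum of $bJ$ independent copies of $\chi$ and $J$ is Poisson with mean $T$. Eq. (9) follows. ∎

**Proof of Theorem 2.2.** At $s=1$, the ratio defining $\kappa(\nu)$ equals $1$ and has derivative $1-\nu-bh>0$. So $\kappa(\nu)>1$. Choose $s>1$ such that $\psi=\phi(s)^b$ satisfies $\kappa\psi<s-\nu(s-1)$. Then choose $c>0$ so small that
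$$(\kappa+c)(\psi+c)+(s-1)(\nu+c)-s\le-2c. \tag{13}$$

Call a root at $u$ *high* if $\rho^u<p^{\nu+c}$. Each root is high with probability at most $p^{\nu+c}$. So the probability that some root is high is at most $p^c$.

By Eq. (5) and Markov's inequality, the event $\{\widehat p\ge p^\kappa,\ \tau>(\kappa+c)L\}$ also has probability at most $p^c$.

Let $Z'(\mathbf t)$ be the part of $Z_m(\mathbf t)$ that comes from roots which are not high. For a deterministic $\mathbf t$ with sum $T$, a root at $u$ contributes $e^Tp\,f_{1,0}(u)$ on average. Markov's inequality and Lemma 2.1 give
$$\mathrm P[Z'(\mathbf t)\ge N]\le e^Tp\;\mathrm P[\rho^Y\ge p^{\nu+c}]\le e^Tp^{1-(s-1)(\nu+c)}\,\mathrm E[\rho^{(s-1)Y}]\le e^{\psi T}p^{s-(s-1)(\nu+c)}. \tag{14}$$

Suppose that $\widehat p\ge p^\kappa$ and that neither of the two exceptional events occurs. By monotonicity, $Z'(\mathbf t)\ge N$ for $\mathbf t=(\lceil\tau_1\rceil,\dots,\lceil\tau_m\rceil)$. This is a vector of non-negative integers with sum at most $T_0=(\kappa+c)L+m$. The number of such vectors is at most
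$$\sum_{\mathbf t\in\{0,1,\dots\}^m}e^{c(T_0-\sum_it_i)}=e^{cT_0}(1-e^{-c})^{-m}.$$
By Eqs. (13) and (14), the probability that one of them satisfies $Z'(\mathbf t)\ge N$ is at most
$$p^{2c}\Big(\frac{e^{\psi+c}}{1-e^{-c}}\Big)^m.$$
Choose $k_0$ with $\rho^{-ck_0}\ge e^{\psi+c}/(1-e^{-c})$. Since $p=\rho^{km}$, the last display is at most $p^c$ for $k\ge k_0$. Adding the three probabilities gives the result. ∎

**Proof of Theorem 2.3.** If $\lambda^b\le1/2$, then $\alpha>1/2$. Take a fixed problem with $m=1$ and exact sampling. Then $n_1$ is a sum of $N$ independent geometric variables, and the claim follows from the central limit theorem.

Now let $\lambda^b>1/2$, so that $r_*<2$. Decreasing $\alpha$ strengthens the claim, so we may assume $\alpha_*<\alpha<1/2$. We use two classical facts.

(a) Let $H_\ell$ be random variables in $[-\infty,\infty)$, indexed by a sequence $\ell\to\infty$. Suppose that $\ell^{-1}\log\mathrm E[e^{\theta H_\ell}]\to\Gamma(\theta)$ on an open interval of positive $\theta$, with $\Gamma$ differentiable. Then, for $\theta$ in this interval and $\eta>0$,
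$$\mathrm P[H_\ell\ge(\Gamma'(\theta)-\eta)\ell]\ge\exp\big(\ell\,(\Gamma(\theta)-\theta\Gamma'(\theta)-\theta\eta-o(1))\big).$$
This is the Gärtner–Ellis argument. Under the law tilted by $e^{\theta H_\ell}$, Chernoff's bound gives $H_\ell/\ell\to\Gamma'(\theta)$ in probability. One then undoes the tilt on the event $\{|H_\ell/\ell-\Gamma'(\theta)|\le\eta\}$.

(b) Let $W_1,\dots,W_N$ be independent copies of $W$, let $w>0$, and put $\mathcal C(W)=\sup_x\mathrm P[x\le W\le x+w]$. The Kolmogorov–Rogozin inequality [17] states that $\mathcal C(\sum_iW_i)\le C_0\,(N(1-\mathcal C(W)))^{-1/2}$, with an absolute constant $C_0$.

*Moments of one family.* Take the problem of Section 2.1 with $m=1$. Put $\beta=-\log\rho$ and $\ell=\ell_1=k\beta$. Let $W$ be the contribution of one root to $Z_1(\ell)$, so that $\mathrm E[W]=1$. We claim that
$$\ell^{-1}\log\mathrm E[W^r]\xrightarrow[k\to\infty]{}\Lambda(r)\qquad\text{for }r\in(r_*,2). \tag{15}$$
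The upper bound follows from Proposition 1.5 with $N=1$.

For the lower bound, the conditional mean of $W$ given the root is $f=f_{1,0}$, so $\mathrm E[W^r]\ge\mu(f^r)$. Let $\theta=1-1/r$ and $H_\ell=\beta\Sigma_\ell$. For every real $x$, the set $\{u:\beta u\ge\ell+x\}$ has $\mu$-measure at most $e^{-\ell-x}$. Lemma 2.1 and Hölder's inequality give
$$\mathrm P[H_\ell\ge x]\le\mathrm P[\beta Y\ge\ell+x]\le\mu(f^r)^{1/r}e^{-\theta(\ell+x)}.$$
By Eq. (9), fact (a) applies with $\Gamma(\theta)=\phi(1-\theta)^b-1$. Take $x=(\Gamma'(\theta)-\eta)\ell$ and let $k\to\infty$, then $\eta\to0$. This gives
$$\liminf_{k\to\infty}\ell^{-1}\log\mu(f^r)\ge r(\theta+\Gamma(\theta))=\Lambda(r),$$
which proves Eq. (15).

*Spread of the population.* Since $1-\alpha<1/r_*$, we can choose $r\in(r_*,2)$ and $\gamma$ with $1-\alpha<\gamma<1/r$. Then $\Lambda(r)>0$, and $\Lambda'(r)>0$ by convexity. Choose $\eta\in(0,\Lambda'(r))$ with $2r\eta<\Lambda(r)$, and put $z_k=e^{(\Lambda'(r)-\eta)k\beta}$. Fact (a), applied to $\log W$, gives $\mathrm P[W\ge z_k]\ge z_k^{-r}$ for large $k$.

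Let $k_N$ be the least $k$ with $z_k\ge N^\gamma$, and take $k=k_N$ from now on. Then $z_{k}=O(N^\gamma)$, so $N\,\mathrm P[W\ge N^\gamma]\to\infty$. Also $\mathrm P[W\le2]\ge1/2$. For large $N$, an interval of length $w=N^\gamma/2$ misses $[0,2]$ or $[N^\gamma,\infty)$. Hence $N(1-\mathcal C(W))\to\infty$, and fact (b) gives
$$\mathrm P\big[|Z_1(\ell)-N|\le N^\gamma/4\big]\to0. \tag{16}$$

*The estimator.* By Eq. (5), $\mathrm P[\zeta>N^{-\alpha}]\le4N^{2\alpha-1}\to0$. If $\zeta\le N^{-\alpha}$ and $|\log(\widehat p/p)|\le N^{-\alpha}$, then $|\tau_1-\ell|\le2N^{-\alpha}$. Since $Z_1(\tau_1)=N$, monotonicity then gives
$$|Z_1(\ell)-N|\le Z_1(\ell+2N^{-\alpha})-Z_1(\ell-2N^{-\alpha}).$$
The right side has mean $2N\sinh(2N^{-\alpha})=o(N^\gamma)$. So it exceeds $N^\gamma/4$ with probability tending to zero. Together with Eq. (16), this proves the theorem. ∎

**Proof of Proposition 2.4.** Let $\rho=e^{-2a}$, and let $Q$ be the reversible kernel of Section 2.1. Divide $(0,1]$ into the cells $I_n=(\rho^{n+1},\rho^n]$, $n\ge0$, of length $(1-\rho)\rho^n$. Define a kernel $\widetilde Q$ as follows: from a point of $I_n$, draw $n'$ from $Q(n,\cdot)$ and then a uniform point of $I_{n'}$.

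This kernel is reversible for Lebesgue measure. It satisfies Eq. (2), by Lemma 2.1 applied to the cell averages of $g$ and Jensen's inequality. After $b$ steps from a point $w$, the new point is at most $Bw$, where $B=\rho^{-b-1}$. Given its cell, it is uniform in that cell.

*The problem.* Let $\varepsilon_0=0$ and $\varepsilon_{i+1}=B(\varepsilon_i+\rho^n)$, where $n$ is now fixed so large that $\varepsilon_N\le p$. Choose $m$ so large that $\Delta=p^{1/m}$ satisfies $1-\Delta\le|I_n|/2$. In particular $\Delta\ge\rho^{n+1}$. Let $\mu$ be uniform on $(0,1]$, $S(u)=\lfloor\log u/\log\Delta\rfloor$ and $q=m-1$. Then $A_j=(0,\Delta^{j-1}]$ and $A_{m+1}=(0,p]$.

Define a measure-preserving bijection of $(0,1]$ by
$$\Theta(z)=\begin{cases}z,&z\le\rho^{n+1},\\ z+1-\Delta,&\rho^{n+1}<z\le\Delta,\\ z-\Delta+\rho^{n+1},&z>\Delta.\end{cases}$$
Let $Q_j$ be the kernel $\widetilde Q$ in the coordinate $w=\Theta(u/\Delta^{j-1})$. This problem belongs to the reversible class.

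In this coordinate, the level $A_j\setminus A_{j+1}$ lies inside $I_n$ and fills at most half of it. So every child born in stage $j$ lands in $A_{j+1}$ with probability at least $1/2$, whatever its parent. Also $z\le\Theta(z)\le z+\rho^n$ for $z\le\Delta$. A child at $u'\in A_{j+1}$ with parent at $u$ therefore satisfies
$$u'\le B\rho^n\ \text{ if }u\notin A_{j+1},\qquad u'\le B(u+\rho^n)\ \text{ if }u\in A_{j+1}. \tag{17}$$

*The duration.* Mark a child born in stage $j$ if it lands in $A_{j+1}$ and its parent is either marked or outside $A_{j+1}$. By Eq. (17) and induction, the $i$th marked individual lies in $(0,\varepsilon_i]\subset A_{m+1}$ for $i\le N$. It is never removed. The algorithm therefore stops at the latest when $N$ individuals are marked.

While stage $j$ runs, the pool has at least $N$ points and fewer than $N$ of them lie in $A_{j+1}$. So at least one individual lies outside $A_{j+1}$, and it is unmarked. When $i$ individuals are marked, new marks thus appear at rate at least $(i+1)/2$. It follows that
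$$\mathrm E[\tau]\le\sum_{i=0}^{N-1}\frac2{i+1}\le2(1+\log N).$$
In particular the algorithm stops almost surely. By Eq. (5), $\mathrm E[-\log\widehat p]\le4\log(eN)$. Since $\widehat p\le1$, Markov's inequality gives the result. ∎
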